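\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\seeapp}{\noindent\emph{Proof.} See Appendix~\ref{app}.\par\medskip}

\title{Unique Decomposition of Sums of B\'ezier Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\'ezier distributions are flexible models for bounded quantities, such as arc travel times, that are often observed only through their sum. We ask how much of the terms can be recovered from the law of the sum. We prove that a sum of independent B\'ezier variables determines the number of terms and, up to order and translation, the Laplace transform of each term apart from a polynomial factor. In particular, a sum of two or more terms is never a B\'ezier variable of any degree. The law of every term is determined exactly if each defining curve $(x(t),z(t))$ satisfies $\deg z\le 2\deg x+2$. This threshold is sharp for every value of $\deg x$, and it is met almost surely when the $x$-coordinates of the control points are sample quantiles of continuous data. Finally, generic control points can be estimated from $m$ observations of the sum alone, at rate $m^{-1/2}$ for a term whose law occurs once and $m^{-1/4}$ for a repeated term. Both exponents are sharp.
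\end{abstract}

\section{Introduction}

A B\'ezier distribution is a law whose cumulative distribution function (cdf) has a polynomial curve as its graph. \citet{Wagner1993} proposed the family for simulation input modeling, and \citet{Leiva2026} recently equipped it with fast fitting algorithms. In their routing application, each arc of a road network carries an independent B\'ezier travel time, so the travel time of a path is a sum of B\'ezier variables. They argue from the insolvability of the quintic that no tractable formula should be expected for this sum, and they simulate it and fit a new B\'ezier distribution to the output. Two questions arise. Can the refitted distribution ever be exact? Conversely, does the travel-time law of a single path determine the laws of its arcs?

For normal or gamma terms the second question has a negative answer. Network tomography therefore combines several paths. \citet{Chen2007} identify general link laws, up to translation, from joint measurements under a rank condition on the routing matrix, which a single path with two arcs violates. The closest statistical result is due to \citet{Thoppe2012}. For generalized hyperexponential links with known rates and generic weights, a path with a known number of links yields a finite list of candidate laws, and the lists are then matched across paths. That method rests on the rationality of the Laplace transforms, which fails under bounded support.

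For bounded variables the question is one of factoring entire functions. \citet{Lewis1967} treated the uniform law, which is the B\'ezier distribution of degree one. The transform of a polynomial density is an exponential polynomial divided by a power of the variable, so the factorization theory of \citet{Ritt1927} and \citet{MacColl1935} applies to curves whose $x$-coordinate is linear. A general B\'ezier transform lies outside that theory. It is an $E$-function if the control points are algebraic numbers, and \citet{Fischler2025} propose a factorization theory for $E$-functions as a conjecture. Even granting it, one would have to find the factors of a B\'ezier transform and the ways of regrouping them into other B\'ezier transforms.

In this paper we answer both questions for arbitrary degrees, real control points, and any number of terms. Theorem~\ref{thm:main} characterizes when two sums of independent B\'ezier variables have the same law: they have equally many terms, and differ only by an exchange of polynomial factors among the transforms. Theorem~\ref{thm:threshold} gives the sharp condition on the degrees that rules out such an exchange. Theorem~\ref{thm:stable} makes uniqueness quantitative and yields estimation rates. The main step is to write each transform as a difference of two contributions, one from each end of the support. Because the curve is polynomial, both contributions diverge at the origin and their ratio tends to one. Near the origin every term then behaves like a uniform variable, and the terms can be separated one at a time.

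Section~\ref{sec:prelim} sets the notation and Section~\ref{sec:split} develops the endpoint splitting. Section~\ref{sec:unique} contains the decomposition theorems, which Section~\ref{sec:est} applies to the estimation of arc travel times. Section~\ref{sec:end} concludes, and the longer proofs are collected in Appendix~\ref{app}.

\section{B\'ezier distributions and their transforms}\label{sec:prelim}

Control points $(x_0,z_0),\dots,(x_n,z_n)$ define the polynomials
\[
x(t)=\sum_{j=0}^n \binom nj t^j(1-t)^{n-j}x_j,\qquad
z(t)=\sum_{j=0}^n \binom nj t^j(1-t)^{n-j}z_j .
\]
Suppose that $x'>0$ on $(0,1)$, $z'\ge0$ on $[0,1]$, $z(0)=0$, and $z(1)=1$. A random variable $X$ with $F_X(x(t))=z(t)$ on $[0,1]$ is a \emph{B\'ezier variable}, and we say it has \emph{type} $(p,q)=(\deg x,\deg z)$. We do not assume that the control points are ordered until Section~\ref{sec:est}.

The support of $X$ is $[x(0),x(1)]$. Left endpoints add under convolution, and a constant can be moved freely from one term to another. We therefore translate each variable so that $x(0)=0$, call it \emph{normalized}, and call $\ell=x(1)$ its \emph{length}.

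Let $\psi:[0,\ell]\to[0,1]$ be the inverse of $x$. For a polynomial $w$, put $f_w=(w/x')\circ\psi$ and
\[
M_w(s)=\int_0^1 e^{-sx(t)}w(t)\,dt=\int_0^\ell e^{-sy}f_w(y)\,dy,\qquad s\in\C .
\]
The map $w\mapsto M_w$ is linear and injective, and $M_X(s):=\mathbb E\,e^{-sX}=M_{z'}(s)$. Integration by parts gives
\begin{equation}\label{eq:parts}
M_{h'}(s)=s\,M_{x'h}(s)\qquad\text{whenever } h(0)=h(1)=0 .
\end{equation}

\section{Separating the endpoints}\label{sec:split}

\subsection{Transforms along a ray}

Fix a small angle $\phi>0$, and let $\omega=e^{\ii\phi}$ and $H=\{s:\operatorname{Re}(\omega s)>0\}$. The half-plane $H$ contains the positive real axis.

\begin{definition}
A function $g:(0,\infty)\to\C$ is \emph{admissible} if it grows at most polynomially at infinity and $g(r)=r^{-1}G(r^{1/d})$, where $d$ is a positive integer, $G$ is holomorphic near $[0,\infty)$, and $G(0)=0$. We denote by $\mathcal R$ the set of functions $s^j\int_0^\infty e^{-\omega sr}g(r)\,dr$ on $H$, with $g$ admissible and $j\ge0$ an integer.
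\end{definition}

Lemma~\ref{lem:ring} shows that exponentials behave as independent variables over $\mathcal R$.

\begin{lemma}\label{lem:ring}
\emph{(i)} $\mathcal R$ is an algebra that contains the polynomials.

\emph{(ii)} Each nonzero $R\in\mathcal R$ satisfies $R(s)\sim\gamma s^{-\alpha}$ as $s\to\infty$, uniformly in closed subsectors of $H$, for some $\gamma\ne0$ and real $\alpha$.

\emph{(iii)} Let $P(s,\tau)=\sum_j e^{-c_j\tau}R_j(s)$ be a finite sum with real $c_j$ and $R_j\in\mathcal R$. If $P(s,s)=0$ on $H$, then $P(s,\tau)=0$ on $H\times\C$.
\end{lemma}
\seeapp

We now replace the support $[0,\ell]$ by two parallel rays leaving its endpoints. This deformation is classical in the study of integrals for large $s$ \citep{Olver1974}. Our use of it depends also on its behavior for small $s$.

\begin{lemma}\label{lem:split}
Given $x$, let $\phi$ be sufficiently small. For every polynomial $w$, the function $f_w$ continues analytically to the rays $r\omega$ and $\ell+r\omega$, $r>0$, and the integrals
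\[
U_w(s)=\omega\int_0^\infty e^{-\omega sr}f_w(r\omega)\,dr,\qquad
V_w(s)=\omega\int_0^\infty e^{-\omega sr}f_w(\ell+r\omega)\,dr
\]
belong to $\mathcal R$ and satisfy $M_w=U_w-e^{-\ell s}V_w$ on $H$. If $w\neq0$, then $|U_w(s)|\to\infty$ and $V_w(s)/U_w(s)\to1$ for $s=\sigma\bar\omega$, $\sigma\downarrow0$.
\end{lemma}
\seeapp

Every argument below involves finitely many curves, and we use one $\phi$ for all of them. Define
\[
\widehat M_w(s,\tau)=U_w(s)-e^{-\ell\tau}V_w(s).
\]
By Lemma~\ref{lem:ring}, a polynomial identity among transforms, with coefficients in $\C[s]$, remains true when each $M_w(s)$ is replaced by $\widehat M_w(s,\tau)$.

\subsection{Comparing two terms}

The benefit of the second variable is that the zeros become explicit. Take finitely many normalized B\'ezier variables, and write $\ell_i,U_i,V_i,\widehat M_i$ for the objects attached to the $i$-th one with $w=z'$. For $s=\sigma\bar\omega$ and $\sigma$ small, let $\rho_i=\ell_i^{-1}\log(V_i/U_i)$, using the principal logarithm. The zeros of $\widehat M_i(s,\cdot)$ are simple and form the progression
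\[
\rho_i(s)+(2\pi\ii/\ell_i)\,\mathbb Z,\qquad\text{where }\rho_i(s)\to0\text{ as }\sigma\downarrow 0 .
\]
We single out the zero $\tau_i(s)=\rho_i(s)+2\pi\ii/\ell_i$. If $\ell_j<\ell_i$, then $1/\ell_i$ is not an integer multiple of $1/\ell_j$. Hence, for all small $\sigma$,
\begin{equation}\label{eq:zero}
\ell_j\le\ell_i\ \text{ and }\ \widehat M_j(s,\tau_i(s))=0
\quad\Longrightarrow\quad
\ell_j=\ell_i\ \text{ and }\ U_i(s)V_j(s)=U_j(s)V_i(s).
\end{equation}
Lemma~\ref{lem:rational} shows that the last relation, if it holds identically, nearly determines one transform from the other.

\begin{lemma}\label{lem:rational}
Let $M=U-e^{-\ell s}V$ and $\tilde M=\tilde U-e^{-\ell s}\tilde V$ be the splittings of Lemma~\ref{lem:split} for two pairs $(x,w)$ and $(\tilde x,\tilde w)$ of real polynomials with the same length $\ell$ and with $w\ne0$. If $U\tilde V=\tilde UV$ on $H$, then $\tilde M/M$ is a rational function.
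\end{lemma}
\seeapp

\section{Unique decomposition}\label{sec:unique}

\subsection{The content of a B\'ezier variable}

It remains to decide which rational functions can occur. Let $\mathcal D_\ell$ be the set of Laplace transforms of Schwartz generalized functions that are supported in $[0,\ell]$ and agree on $(0,\ell)$ with a complex-valued, analytic, algebraic function. Its elements are entire, and it contains $M_w$ for every curve of length $\ell$. Sums and derivatives of algebraic functions are algebraic, so $\mathcal D_\ell$ is closed under addition and under multiplication by polynomials in $s$.

\begin{proposition}\label{prop:content}
Let $X$ be a normalized B\'ezier variable of length $\ell$ and type $(p,q)$. Among the polynomials $v$ with $v(0)=1$ and $M_X/v\in\mathcal D_\ell$ there is a unique one of largest degree, denoted $c_X$. It is real, has no real zeros, and satisfies
\begin{equation}\label{eq:degree}
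\deg c_X\le\frac{q-1}{p+1}.
\end{equation}
Moreover, put $K_X=M_X/c_X$. If $\tilde K\in\mathcal D_\ell$ and $\tilde K/K_X$ is rational, then $\tilde K/K_X$ is a polynomial.
\end{proposition}
\seeapp

We call $c_X$ the \emph{content} of $X$ and $K_X$ its \emph{core}. Both depend only on the law of $X$. Informally, $c_X(d/dy)$ is the largest differential operator with constant coefficients that can be extracted from the density while keeping it algebraic and supported in $[0,\ell]$.

\subsection{Sums with the same law}

Theorem~\ref{thm:main} states that a sum retains each core separately, and retains the contents only through their product.

\begin{theorem}\label{thm:main}
Let $X_1,\dots,X_k$ and $Y_1,\dots,Y_{k'}$ be two families of independent normalized B\'ezier variables of arbitrary degrees. Then
\[
X_1+\dots+X_k\eqd Y_1+\dots+Y_{k'}
\]
if and only if $k=k'$ and, after reordering,
\[
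K_{X_i}=K_{Y_i}\quad(i=1,\dots,k),\qquad \prod_{i=1}^kc_{X_i}=\prod_{i=1}^kc_{Y_i}.
\]
The reordering can be chosen so that $X_i$ and $Y_i$ have the same length.
\end{theorem}
\seeapp

\begin{corollary}\label{cor:never}
A sum of two or more independent B\'ezier variables is never a B\'ezier variable. Up to order and translation, any law has finitely many decompositions into independent B\'ezier terms.
\end{corollary}
\begin{proof}
The first claim is the case $k'=1$. For the second, the irreducible factors of $\prod_i c_{X_i}$ can be shared among $k$ cores in finitely many ways.
\end{proof}

Thus the refitting step of \citet[Section~5]{Leiva2026} is always an approximation, whatever the degree and the number of Monte Carlo draws.

\subsection{The degree threshold}

A nontrivial content has degree at least two, so by \eqref{eq:degree} it requires $z$ to have a much larger degree than $x$.

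\begin{theorem}\label{thm:threshold}
Let $X_1,\dots,X_k$ be independent B\'ezier variables whose types satisfy
\begin{equation}\label{eq:threshold}
q_i\le 2p_i+2,\qquad i=1,\dots,k .
\end{equation}
Then every decomposition of the law of $X_1+\dots+X_k$ into independent B\'ezier terms, of any number and any degrees, consists of the laws of $X_1,\dots,X_k$ up to order and translation. For each $p\ge1$, the conclusion fails for some pair of variables of type $(p,2p+3)$.
\end{theorem}
\begin{proof}
Normalize the variables. By \eqref{eq:degree}, $\deg c_{X_i}<2$. As $c_{X_i}$ is real and has no real zeros, $c_{X_i}=1$. Theorem~\ref{thm:main} then forces the contents in any other decomposition to equal $1$, so the transforms agree in pairs. Example~\ref{ex:sharp} proves the last claim.
\end{proof}

\begin{example}\label{ex:sharp}
Let $x$ have degree $p$, with $x(0)=0$ and $x'>0$ on $[0,1]$. Put $\kappa(t)=t(1-t)(t_0-t)$, where $t_0\in(0,1)$ is chosen so that $\int_0^1\kappa x'=0$. The polynomial $h(t)=\int_0^t\kappa x'$ has degree $p+3$, is positive on $(0,1)$, and vanishes at $0$ and $1$. Since $\kappa'(0)$ and $\kappa'(1)$ are positive,
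\[
z_\lambda'=(x'h+\lambda\kappa')\Big/\int_0^1x'h
\]
is nonnegative on $[0,1]$ for all small $\lambda\ge0$, and its integral is one. It defines a B\'ezier variable $Z_\lambda$ of type $(p,2p+3)$. Two applications of \eqref{eq:parts} give $M_{\kappa'}=s^2M_{x'h}$, so $M_{Z_\lambda}=(1+\lambda s^2)M_{Z_0}$. With independent terms on each side,
\[
Z_\lambda+2Z_0\eqd Z_0+2Z_{\lambda/4},
\]
because both sides have transform $(1+\lambda s^2)M_{Z_0}(s)M_{Z_0}(2s)$. For $\lambda>0$ the shorter terms have different laws. When $x(t)=t$, the density of $Z_\lambda$ is $30[y^2(1-y)^2+\lambda(2-12y+12y^2)]$, and every $0\le\lambda\le1/18$ is allowed.
\end{example}

Condition \eqref{eq:threshold} holds for all B\'ezier distributions of degree $n\le4$. It also holds whenever $x$ has full degree $n$, that is, when $\sum_j(-1)^{n-j}\binom njx_j\ne0$. The first-order methods of \citet{Leiva2026} take $x_j$ to be the empirical $j/n$-quantile. With more than $n$ observations, this sum is a linear form in the order statistics in which the minimum has coefficient $\pm1$. For independent data with a density, their fits therefore satisfy \eqref{eq:threshold} almost surely.

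\section{Application to arc travel times}\label{sec:est}

Suppose that only the total travel time of a path with $k$ arcs is recorded. Fix $n\ge2$ and $L>0$. A \emph{block} is a vector $\mathbf a$ of ordered control points,
\[
0=x_0\le\dots\le x_n\le L,\qquad 0=z_0\le\dots\le z_n=1 .
\]
It defines a normalized B\'ezier variable if $x_n>0$, and the constant $0$ otherwise. Let $\Theta$ be the compact set of parameters $\theta=(b,\mathbf a_1,\dots,\mathbf a_k)$ with $|b|\le L$, and let $F_\theta$ be the cdf of $b$ plus the sum of the $k$ independent variables.

\begin{definition}
A block is \emph{regular} if both sequences of coordinates are strictly increasing, $\deg x=n$, and $x'$ and $z'$ have no common complex zero.
\end{definition}

Almost every block is regular, and regular blocks have content $1$. A perturbation $\xi$ of a block is a pair of real polynomials $(\dot x,\dot z)$ of degree at most $n$ with $\dot x(0)=\dot z(0)=\dot z(1)=0$. We associate with it the polynomial $w(\xi)=\dot xz'-\dot zx'$.

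\begin{lemma}\label{lem:regular}
Let $\mathbf a$ be a regular block.

\emph{(i)} No other block defines the same law.

\emph{(ii)} If $U_{w(\xi)}V_{z'}=U_{z'}V_{w(\xi)}$ on $H$, then $\xi=0$.
\end{lemma}
\seeapp

Theorem~\ref{thm:stable} bounds the error in the arcs by the error in the path. Its proof combines the zeros of Section~\ref{sec:split} with a second-order expansion of the kind that \citet{Chen1995} used for finite mixtures.

\begin{theorem}\label{thm:stable}
Let all blocks of $\theta^*\in\Theta$ be regular. Put $r_i=1$ if $\mathbf a_i^*$ occurs once among them, and $r_i=2$ otherwise. There is a constant $C=C(\theta^*,L)$ such that every $\theta\in\Theta$ satisfies, after its blocks are reordered,
\begin{equation}\label{eq:stable}
|b-b^*|+\sum_{i=1}^k\|\mathbf a_i-\mathbf a_i^*\|^{r_i}\le C\,\|F_\theta-F_{\theta^*}\|_\infty .
\end{equation}
\end{theorem}
\seeapp

Corollary~\ref{cor:rates} converts this inequality into rates and shows that smaller errors cannot be resolved.

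\begin{corollary}\label{cor:rates}
In the setting of Theorem~\ref{thm:stable}, let $F_m$ be the empirical cdf of $m$ independent draws from $F_{\theta^*}$, and let $\hat\theta$ minimize $\|F_m-F_\theta\|_\infty$ over $\Theta$ to within $m^{-1/2}$. After reordering,
\[
\hat b-b^*=\mathcal O_{\mathbb P}(m^{-1/2}),\qquad
\|\hat{\mathbf a}_i-\mathbf a_i^*\|=\mathcal O_{\mathbb P}\bigl(m^{-1/(2r_i)}\bigr).
\]
Conversely, for each $i$ there are $c>0$ and parameters $\theta^m\to\theta^*$ with $\|\mathbf a_i^m-\mathbf a_i^*\|=c\,m^{-1/(2r_i)}$ such that samples of size $m$ from $F_{\theta^m}$ and $F_{\theta^*}$ are within total variation distance $1/2$.
\end{corollary}
\seeapp

One path cannot reveal the order of its arcs. With several paths, the matching rule of \citet{Thoppe2012} restores the labels. If the normalized arc laws are distinct and the columns of the path--arc matrix are distinct and nonzero, the law of an arc is the one that appears in exactly the paths containing that arc.

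\section{Concluding remarks}\label{sec:end}

Adding independent B\'ezier variables always leaves the family, but it loses very little information. The sum determines the number of terms and their cores, and under the sharp condition $\deg z\le2\deg x+2$ it determines their laws. For regular and distinct arcs, end-to-end observations give the usual parametric rate.

These conclusions rely on the terms being B\'ezier, and the rates hold for a fixed true parameter. The constant in \eqref{eq:stable} comes from compactness, and we have no bound on its growth with $k$ and $n$. Future work could supply such a bound and an efficient algorithm for the minimum distance problem. It is also open whether Theorem~\ref{thm:main} extends to rational B\'ezier curves, for which the ratio in Lemma~\ref{lem:split} need not tend to one.

\begin{thebibliography}{99}
\bibitem[Chen(1995)]{Chen1995}
Chen J (1995) Optimal rate of convergence for finite mixture models. \emph{Ann. Statist.} 23:221--233.
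\bibitem[Chen et al.(2007)]{Chen2007}
Chen A, Cao J, Bu T (2007) Network tomography: Identifiability and Fourier domain estimation. arXiv:0712.3618.
\bibitem[Dvoretzky et al.(1956)]{DKW1956}
Dvoretzky A, Kiefer J, Wolfowitz J (1956) Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Ann. Math. Statist.} 27:642--669.
\bibitem[Fischler and Rivoal(2025)]{Fischler2025}
Fischler S, Rivoal T (2025) Zeros of $E$-functions and of exponential polynomials defined over $\overline{\mathbb Q}$. arXiv:2503.20345.
\bibitem[Leiva et al.(2026)]{Leiva2026}
Leiva E, Medaglia AL, Zuluaga LF (2026) Computational framework for B\'ezier distributions. arXiv:2606.23841.
\bibitem[Lewis(1967)]{Lewis1967}
Lewis T (1967) The factorization of the rectangular distribution. \emph{J. Appl. Probab.} 4:529--542.
\bibitem[MacColl(1935)]{MacColl1935}
MacColl LA (1935) A factorization theory for polynomials in $x$ and in functions $e^{\alpha x}$. \emph{Bull. Amer. Math. Soc.} 41:104--109.
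\bibitem[Olver(1974)]{Olver1974}
Olver FWJ (1974) \emph{Asymptotics and Special Functions} (Academic Press).
\bibitem[Ritt(1927)]{Ritt1927}
Ritt JF (1927) A factorization theory for functions $\sum a_ie^{\alpha_ix}$. \emph{Trans. Amer. Math. Soc.} 29:584--596.
\bibitem[Schinzel(2000)]{Schinzel2000}
Schinzel A (2000) \emph{Polynomials with Special Regard to Reducibility} (Cambridge University Press).
\bibitem[Thoppe(2012)]{Thoppe2012}
Thoppe G (2012) Generalized network tomography. arXiv:1210.7911.
\bibitem[Wagner and Wilson(1993)]{Wagner1993}
Wagner MAF, Wilson JR (1993) Using univariate B\'ezier distributions to model simulation input processes. \emph{Proc. 1993 Winter Simulation Conference}, 365--373.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

We use Watson's lemma in the following form \citep{Olver1974}. Let $g$ be locally integrable on $(0,\infty)$, with at most polynomial growth and a convergent expansion $g(r)=\sum_{j\ge1}\gamma_jr^{j/d-1}$ near $0$. Then $\int_0^\infty e^{-ur}g(r)\,dr$ has the asymptotic expansion $\sum_j\gamma_j\Gamma(j/d)u^{-j/d}$ as $u\to\infty$, uniformly in closed subsectors of $\operatorname{Re}u>0$.

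\begin{proof}[Proof of Lemma~\ref{lem:ring}]
(i) The integer $d$ may be replaced by any multiple, so admissible functions form a vector space. For two of them with the same $d$, and $\varrho=r^{1/d}$,
\[
(g_1*g_2)(r)=\frac1r\int_0^1G_1\bigl(\varrho v^{1/d}\bigr)\,G_2\bigl(\varrho(1-v)^{1/d}\bigr)\frac{dv}{v(1-v)} .
\]
Because $G_1(0)=G_2(0)=0$, the integral converges uniformly for $\varrho$ in a thin convex neighborhood of any interval $[0,T]$. It is holomorphic there and vanishes at $\varrho=0$. Convolution also preserves polynomial growth, so $g_1*g_2$ is admissible. The transforms of admissible functions are thus closed under sums and products. They include $1/s$, so allowing the factors $s^j$ gives an algebra containing $\C[s]$.

(ii) If $R\ne0$, the corresponding $G$ does not vanish identically on $[0,\infty)$. By analyticity it has a nonzero Taylor coefficient at $0$, and Watson's lemma applies.

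(iii) Collect terms so that the $c_j$ are distinct. If some $R_j$ is nonzero, take the one with the smallest $c_j$. By (ii), its term dominates all the others as $s\to+\infty$, which contradicts $P(s,s)=0$. Hence every $R_j$ vanishes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $\Sigma=\{y+r\omega:-1<y<\ell+1,\ r>0\}$. A point $v$ of the upper half-plane lies in $\Sigma$ only if $\operatorname{Re}v-\operatorname{Im}v\cot\phi>-1$. For small $\phi$, the convex set $\Sigma$ therefore contains none of the finitely many critical values of $x$. So $x$ is a covering over $\Sigma$, and $\psi$ continues from $(0,\ell)$ to a holomorphic function on $\Sigma$ with $x\circ\psi=\mathrm{id}$. This also continues $f_w=(w\circ\psi)\psi'$.

Near $0$ and $\ell$, the function $\psi$ is a convergent power series in a root of $y$ and of $y-\ell$, respectively. At infinity, $\psi(y)^p/y$ tends to a nonzero constant, where $p=\deg x$. Hence $f_w=w(\psi)/x'(\psi)$ has integrable singularities at $0$ and $\ell$ and polynomial growth in $\Sigma$, and its restrictions to the two rays are admissible. Apply Cauchy's theorem to $e^{-sy}f_w(y)$ on the parallelogram with vertices $0$, $\ell$, $\ell+T\omega$, and $T\omega$. For $s\in H$ the contribution of the far side vanishes as $T\to\infty$, which gives $M_w=U_w-e^{-\ell s}V_w$.

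Now let $w\ne0$. The continuous function $\psi(r\omega)/r^{1/p}$ has a nonzero limit as $r\to\infty$, since its $p$-th power does. Therefore
\[
\omega f_w(r\omega)\sim\gamma r^{\alpha-1}\quad(r\to\infty),\qquad \gamma\ne0,\quad\alpha=\frac{\deg w+1}{p}>0 .
\]
Substituting $r=u/\sigma$ gives $U_w(\sigma\bar\omega)\sim\gamma\,\Gamma(\alpha)\sigma^{-\alpha}$ as $\sigma\downarrow0$. Since $M_w$ is bounded near $0$, we obtain $V_w/U_w=e^{\ell s}(1-M_w/U_w)\to1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rational}]
We bound the meromorphic function $g=\tilde M/M$ in sectors that cover the plane; compare the growth argument in \citet[Theorem~1.2]{Fischler2025}.

The hypothesis gives $U\tilde M=\tilde UM$, so $g=\tilde U/U$ on $H$. The sector $-\pi/2-\phi/2\le\arg s\le0$ is a closed subsector of $H$. By Lemma~\ref{lem:ring}(ii), for large $|s|$ in this sector $g$ has no poles and is bounded by a power of $|s|$. Since the polynomials are real, $g(\bar s)=\overline{g(s)}$, and the same holds for $|\arg s|\le\pi/2+\phi/2$.

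In the remaining sector $|\arg(-s)|\le\pi/2-\phi/2$, Watson's lemma gives
\[
e^{\ell s}M(s)=\int_0^\ell e^{sy}f_w(\ell-y)\,dy\sim\gamma(-s)^{-\alpha},\qquad\gamma\ne0,
\]
while $e^{\ell s}\tilde M(s)$ is bounded. Thus $g$ has finitely many poles and polynomial growth at infinity, so it is rational.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:content}]
\emph{Step 1 (division by a linear factor).} We claim that if $w$ is a polynomial and $M_w/(s-\zeta)\in\mathcal D_\ell$, then this quotient equals $M_{x'h}$ for a polynomial $h$. The quotient is entire, so $M_w(\zeta)=0$. Define the entire function
\[
h(t)=e^{\zeta x(t)}\int_0^te^{-\zeta x(u)}w(u)\,du .
\]
Then $h(0)=h(1)=0$ and $w=h'-\zeta x'h$. Integration by parts gives
\[
\frac{M_w(s)}{s-\zeta}=\int_0^1e^{-sx(t)}x'(t)h(t)\,dt=\int_0^\ell e^{-sy}h(\psi(y))\,dy .
\]
By uniqueness of Laplace transforms, $h\circ\psi$ is algebraic, and hence so is $h$. An entire algebraic function has polynomial growth, so $h$ is a polynomial.

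\emph{Step 2 (the degree bound).} Let $v(0)=1$, $\deg v=\nu$, and $K=M_X/v\in\mathcal D_\ell$. Choose polynomials $1=v_0\mid v_1\mid\dots\mid v_\nu=v$ with $\deg v_j=j$. Each $v_jK$ lies in $\mathcal D_\ell$, and $v_\nu K=M_{z'}$. By Step~1 and downward induction, each $v_jK$ has the form $M_w$. Taking linear combinations, we find nonzero polynomials $w_j$ with
\[
s^jK=M_{w_j},\qquad j=0,\dots,\nu .
\]
For $j\ge1$ we have $\int_0^1w_j=M_{w_j}(0)=0$. Then \eqref{eq:parts} and injectivity give $w_{j-1}(t)=x'(t)\int_0^tw_j$, so $\deg w_{j-1}=\deg w_j+p$.

Since $M_{w_\nu}$ vanishes to order $\nu$ at $0$, we have $\int_0^1x^jw_\nu=0$ for $0\le j<\nu$. Let $w$ be the real or the imaginary part of $w_\nu$, chosen to be nonzero. If $w$ changed sign in $(0,1)$ at fewer than $\nu$ points $t_j$, then $w\prod_j(x-x(t_j))$ would have constant sign and integral zero, which is impossible. Hence $\deg w_\nu\ge\nu$ and $\deg w_0\ge\nu(p+1)$. Finally, $M_X=vK$ and $v(0)=1$ show that $z'$ equals $w_0$ plus a linear combination of $w_1,\dots,w_\nu$, which have smaller degrees. Thus $q-1\ge\nu(p+1)$.

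\emph{Step 3 (maximality).} The polynomial $v=1$ qualifies, so by Step~2 we can choose a qualifying $c$ of largest degree. Put $K=M_X/c$. Suppose that $\tilde K\in\mathcal D_\ell$ and $\tilde K/K=u/v$ in lowest terms. Since $K(0)=1$, we may take $v(0)=1$. Choose polynomials $A,B$ with $Au+Bv=1$. Then
\[
M_X/(cv)=K/v=A\tilde K+BK\in\mathcal D_\ell ,
\]
and maximality forces $v=1$. This proves the last claim of the proposition.

Applying that claim to $\tilde K=M_X/\tilde c$ shows that every qualifying $\tilde c$ divides $c$, so $c$ is unique. The polynomial $\overline{c(\bar s)}$ also qualifies, so $c$ is real. It has no real zeros because $K$ is entire and $M_X>0$ on the real axis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sufficiency follows by multiplying transforms. For necessity, the identity $\prod_iM_{X_i}=\prod_jM_{Y_j}$ and Lemma~\ref{lem:ring} give
\begin{equation}\label{eq:product}
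\prod_{i=1}^k\widehat M_{X_i}(s,\tau)=\prod_{j=1}^{k'}\widehat M_{Y_j}(s,\tau)\qquad\text{on }H\times\C .
\end{equation}
Let $s=\sigma\bar\omega$ with $\sigma$ small. As functions of $\tau$, the two sides have the same zeros, counted with multiplicity.

Take a variable of greatest length among all $k+k'$, say $X_1$, with distinguished zero $\tau_1(s)$. Some factor on the other side vanishes at $\tau_1(s)$. One index $j$ does so for uncountably many $\sigma$. By \eqref{eq:zero} and the identity theorem, $Y_j$ has the same length as $X_1$ and $U_{X_1}V_{Y_j}=U_{Y_j}V_{X_1}$ on $H$. These two factors then have the same zeros in $\tau$ for every small $\sigma$. After they are deleted, the remaining products again have the same zeros with multiplicity, and we repeat the argument. Every factor has zeros, so neither side is exhausted before the other.

Thus $k=k'$ and, after reordering, each pair $(X_i,Y_i)$ satisfies the hypothesis of Lemma~\ref{lem:rational}. So $K_{Y_i}/K_{X_i}$ is rational. By Proposition~\ref{prop:content}, both this quotient and its reciprocal are polynomials. Its value at $0$ is $1$, hence $K_{X_i}=K_{Y_i}$. Cancelling the cores leaves $\prod_ic_{X_i}=\prod_ic_{Y_i}$.
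\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
(i) By the polynomial form of L\"uroth's theorem, a field between $\C$ and $\C(t)$ that contains a nonconstant polynomial is generated by a polynomial \citep[Chapter~1]{Schinzel2000}. Write $\C(x,z)=\C(W)$ accordingly. Then $x$ and $z$ are polynomials in $W$, so $W'$ divides $x'$ and $z'$. By regularity $W$ is linear, and $t$ is a rational function of $x(t)$ and $z(t)$.

Suppose that a block with curve $(\tilde x,\tilde z)$ defines the same law. Then $\chi=\psi\circ\tilde x$ satisfies $\tilde x=x\circ\chi$ and $\tilde z=z\circ\chi$, so $\chi$ is rational. It has no finite pole, because $x\circ\chi$ is a polynomial. From $\deg\tilde x\le n=\deg x$ we get $\deg\chi=1$. As $\chi$ fixes $0$ and $1$, it is the identity.

(ii) Let $w=w(\xi)$. The quotient $M_w/M_{z'}$ is rational by Lemma~\ref{lem:rational}. The content is $1$, so the quotient is a polynomial by Proposition~\ref{prop:content}. As $s\to+\infty$, the probability measure on $[0,1]$ proportional to $e^{-sx(t)}dt$ concentrates at $0$, so the quotient tends to $w(0)/z'(0)=0$. Hence $w=0$, that is, $\dot xz'=\dot zx'$. Coprimality gives $\dot x=ux'$ and $\dot z=uz'$ for a polynomial $u$, and $\deg x=n$ gives $\deg u\le1$. Since $\dot z$ vanishes at $0$ and $1$ while $z'$ does not, $u=0$.
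\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
\emph{Step 1 (localization).} Suppose that for each integer $C\ge1$ some $\theta\in\Theta$ violates \eqref{eq:stable} under every reordering. The left side is bounded, so $\|F_\theta-F_{\theta^*}\|_\infty\to0$ along this sequence. A subsequence converges to some $\theta'$. The transform is continuous in the parameter, so $F_{\theta'}=F_{\theta^*}$. Theorem~\ref{thm:threshold}, applied to the nonconstant terms of $\theta'$, and Lemma~\ref{lem:regular}(i) show that $\theta'$ is a reordering of $\theta^*$. We may thus assume that $\theta\to\theta^*$.

Partition $\{1,\dots,k\}$ into classes $I$ according to the value of $\mathbf a_i^*$. Put $\delta_i=\mathbf a_i-\mathbf a_i^*$ and
\[
\Delta=|b-b^*|+\sum_I\Bigl\|\sum_{i\in I}\delta_i\Bigr\|+\sum_i\|\delta_i\|^2 .
\]
This is at least the left side of \eqref{eq:stable}, so $\Delta>0$ and $\|F_\theta-F_{\theta^*}\|_\infty=o(\Delta)$. Along a further subsequence,
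\[
\frac{b-b^*}{\Delta}\to\beta,\qquad\frac1\Delta\sum_{i\in I}\delta_i\to\eta_I,\qquad\frac{\delta_i}{\sqrt\Delta}\to\xi_i,
\]
where $|\beta|+\sum_I\|\eta_I\|+\sum_i\|\xi_i\|^2=1$. We reach a contradiction by showing that all these limits vanish.

\emph{Step 2 (the limiting identity).} Let $M_I$ be the transform of the block of class $I$, and let $M_{I,w}$ denote $M_w$ for its curve. By \eqref{eq:parts}, the first derivative of $M_I$ in a direction $\xi=(\dot x,\dot z)$ is $-sM_{I,w(\xi)}$. The second derivative is
\[
Q_I(\xi)=s^2M_{I,\dot x^2z'}-2sM_{I,\dot x\dot z'} .
\]
Fix a real $s$. The supports are uniformly bounded, so the logarithms of the transforms of $F_\theta$ and $F_{\theta^*}$ differ by $\mathcal O(\|F_\theta-F_{\theta^*}\|_\infty)=o(\Delta)$. Expand this difference to second order in the $\delta_i$, with remainder $\mathcal O(\sum_i\|\delta_i\|^3)=o(\Delta)$. Dividing by $\Delta$ and passing to the limit gives
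\begin{equation}\label{eq:limit}
-\beta s+\sum_I\left[\frac{-sM_{I,w(\eta_I)}+\frac12\sum_{i\in I}Q_I(\xi_i)}{M_I}
-\frac{s^2\sum_{i\in I}M_{I,w(\xi_i)}^2}{2M_I^2}\right]=0 .
\end{equation}
After denominators are cleared, this is an identity of entire functions. By Lemma~\ref{lem:ring}, it persists when every transform $M(s)$ is replaced by $\widehat M(s,\tau)$. From now on we read \eqref{eq:limit} in this way, as an identity of meromorphic functions of $\tau$, for $s=\sigma\bar\omega$ with $\sigma$ small.

\emph{Step 3 (isolating one class).} Call $I$ active if $\eta_I$ or some $\xi_i$ with $i\in I$ is nonzero. Only active classes contribute to \eqref{eq:limit}. Suppose that there is one, and choose an active $I$ of greatest length.

Let $J\ne I$ have the same length. Then $U_IV_J-U_JV_I$ does not vanish identically. Otherwise, since both contents are $1$, Lemma~\ref{lem:rational} and Proposition~\ref{prop:content} would give $M_I=M_J$, contrary to Lemma~\ref{lem:regular}(i). By \eqref{eq:zero}, for all small $\sigma$ outside a countable set, no other active $\widehat M_J(s,\cdot)$ vanishes at $\tau_I(s)$. The term of class $I$ in \eqref{eq:limit} therefore has no pole at $\tau_I(s)$.

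\emph{Step 4 (the pole coefficients).} The function $\widehat M_I(s,\cdot)$ has a simple zero at $\tau_I(s)$, and
\[
\widehat M_{I,w}(s,\tau_I(s))=E_w(s)/V_I(s),\qquad E_w:=U_wV_I-U_IV_w\in\mathcal R .
\]
The absence of a double pole gives $\sum_{i\in I}E_{w(\xi_i)}^2=0$ for uncountably many $s$, hence on $H$.

By regularity $x'(0),x'(1)>0$. For real $w$, the function $f_w$ is thus analytic at $0$ and at $\ell_I$, with real Taylor coefficients. By Watson's lemma, $E_w$ has an asymptotic expansion in integer powers of $1/s$ with real coefficients. By Lemma~\ref{lem:ring}(ii), either $E_w=0$ or $E_w(s)\sim\gamma s^{-\alpha}$ as $s\to+\infty$ with $\gamma$ real and nonzero. The leading terms of the squares are positive and cannot cancel, so each $E_{w(\xi_i)}$ vanishes. Lemma~\ref{lem:regular}(ii) gives $\xi_i=0$ for all $i\in I$.

The term of class $I$ now reduces to $-s\widehat M_{I,w(\eta_I)}/\widehat M_I$. The absence of a simple pole gives $E_{w(\eta_I)}=0$, so $\eta_I=0$, and $I$ is not active after all. Hence no class is active, and \eqref{eq:limit} gives $\beta=0$. This is the required contradiction.
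\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The definition of $\hat\theta$ gives $\|F_{\hat\theta}-F_{\theta^*}\|_\infty\le2\|F_m-F_{\theta^*}\|_\infty+m^{-1/2}$. Since $\|F_m-F_{\theta^*}\|_\infty=\mathcal O_{\mathbb P}(m^{-1/2})$ \citep{DKW1956}, the rates follow from \eqref{eq:stable}.

For the converse, replace $z$ by $z+\varepsilon t(1-t)$ in block $i$. The result is a block for small $|\varepsilon|$. Since $z'>0$ on $[0,1]$, the density $f$ of this term becomes $f+\varepsilon g$, with $|g|\le Af$ for a constant $A$. If $r_i=2$, make the opposite change in a second copy of the block, and note that
\[
(f+\varepsilon g)*(f-\varepsilon g)=f*f-\varepsilon^2\,g*g .
\]
In both cases the density of the total is multiplied by a factor within $(A\varepsilon)^{r_i}$ of $1$. The $\chi^2$ divergence between the two samples of size $m$ is therefore at most $\exp\bigl(m(A\varepsilon)^{2r_i}\bigr)-1$. Take $\varepsilon=c'm^{-1/(2r_i)}$ with $c'>0$ small. The divergence is then at most $1$, so the total variation distance is at most $1/2$.
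\end{proof}

\end{document}
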